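# Complexity of the Outage Probability in Optical MIMO Communication With Unequal Power Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Jacobi model of optical multiple input multiple output (MIMO) communication, the moment generating function (MGF) of the mutual information is a determinant for every power allocation. The outage probability has been obtained from it by numerical Fourier inversion, and we determine how far this step can be improved. We show that the inversion reaches absolute error $\varepsilon$ in time $\varepsilon^{-1/d}$, up to polynomial factors, when the powers are bounded away from zero. Here $d$ is an explicit integer that depends only on the numbers of modes. We then prove lower bounds for mode numbers growing in fixed proportion and powers confined to an arbitrarily narrow fixed interval. Unconditionally, there are explicit allocations and accuracies for which every piecewise exponential-polynomial approximation has size at least $\varepsilon^{-(1-o(1))/d}$. Evaluating the outage probability to a prescribed number of bits is #P-hard, although it takes polynomial time for equal powers. Under the strong exponential time hypothesis, no algorithm replaces $1/d$ by $(1-\delta)/d$ for a fixed $\delta>0$. All the lower bounds concern very high accuracy.

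## 1. Introduction

Space division multiplexing raises the throughput of an optical fiber by using several modes or cores at once. When the coupling is strong and the loss is negligible, the transmission matrix of a fiber with $l$ modes is modeled by a Haar-distributed unitary matrix. A link with $m$ inputs and $n$ outputs sees a block of this matrix, which defines the Jacobi MIMO channel [1, 2]. The mutual information (MI) is then random. Its cumulative distribution function (CDF) is the outage probability, on which the design of the link is based.

For equal powers, the ergodic capacity has been calculated by Dar *et al.* in [2] and by Nafkha and Demni in [3]. Karadimitrakis *et al.* have given the outage probability as a finite sum, along with its large-dimension behavior [4]. Finite blocklengths have been treated by Zhang *et al.* in [5]. For unequal powers, Laha and Kumar have expressed the MGF as a determinant [6]. They regarded explicit inversion as infeasible in general, and used Gaussian and Weibull approximations and a truncated Fourier sum. Such sums are a standard numerical tool with a general error analysis [7, 8]. We are not aware of an error bound for this channel that is uniform in the allocation, or of any lower bound on the cost of competing methods.

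In the present work we supply both. They are governed by the integer
$$
d=\min_{k_-\le k\le k_+}d_k,\qquad d_k=(m-k)(n-k)+k(l-m-n+k),\tag{1}
$$
where $k_-=\max(0,m+n-l)$ and $k_+=\min(m,n)$. For example, $d=\lceil m^2/2\rceil$ when $m=n=l/2$. For powers bounded away from zero, we show that the Fourier sum needs only $\varepsilon^{-1/d}$ terms, up to polynomial factors. For proportionally growing dimensions, we construct allocations on which this exponent is asymptotically optimal. The optimality is unconditional among piecewise exponential-polynomial formulas. It extends to all algorithms under the strong exponential time hypothesis (SETH). We also prove #P-hardness. Unless P = NP, the determinant of [6] therefore has no efficiently computable counterpart for the outage probability.

Several ingredients are known. We start from the Gelfand–Naimark integral [9], and the piecewise structure that we extract from it parallels the Duistermaat–Heckman formula [10]. Encoding a knapsack problem in the breakpoints of a volume function is an idea of Dyer and Frieze [11]. The bound under SETH rests on the Subset Sum theorem of Abboud *et al.* [12]. To reach the sharp exponent, we give almost all modes the same power, so that the CDF is nearly as rough as it can be, and encode the hard instance in the few remaining modes.

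Section 2 gives a finite formula for the CDF and the jumps of its derivatives. Section 3 bounds the error of Fourier inversion, and Section 4 proves the lower bounds. We interpret the results in Section 5 and conclude in Section 6. Two auxiliary estimates are proved in the appendices.

## 2. Calculation of CDF

Let $1\le m,n<l$, and let $\mathbf H$ be the upper left $n\times m$ block of an $l\times l$ Haar unitary matrix $\mathbf U$. The transmission covariance matrix $\mathbf Q$ has eigenvalues $q_1,\dots,q_m>0$, called the powers. Modes without power are removed by reducing $m$. We write
$$
I=\ln\det(\mathbb 1_n+\mathbf{HQH}^\dagger),\qquad F(R)=\mathrm{Prob}(I<R),\qquad M(\kappa)=\mathbb E[e^{\imath\kappa I}].
$$
With $\mathbf A=(\mathbb 1_m+\mathbf Q)\oplus\mathbb 1_{l-m}$, the matrix $\mathbb 1_n+\mathbf{HQH}^\dagger$ is the upper left $n\times n$ block of $\mathbf{UAU}^\dagger$. By interlacing, $0\le I\le I_{\max}$, where $I_{\max}$ is the sum of the $k_+$ largest numbers $\ln(1+q_j)$.

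We also set
$$
h(a,b)=\prod_{i=1}^a\prod_{j=1}^b(i+j-1),\qquad W(s)=\prod_{i=1}^n\prod_{j=1}^{l-n}(s+i+j-1),\qquad K=n(l-n)+1 .
$$
Let $\mathcal V$ be the $K$-dimensional space of real solutions of $\partial\,W(-\partial)g=0$, where $\partial=d/dR$. It is translation invariant, and its characteristic roots are integers in $[0,l-1]$.

### 2.1 Knots and Jumps

For any positive definite $\mathbf A$ with distinct eigenvalues $a_1,\dots,a_l$, the Gelfand–Naimark integral gives
$$
\mathbb E\det\big[(\mathbf{UAU}^\dagger)_{n\times n}\big]^s
=\frac{W(0)}{W(s)}\,\frac{\det[a_i^{s_j}]}{\det[a_i^{j-1}]}
=\frac{W(0)}{W(s)}\sum_{|S|=n}\frac{\prod_{i\in S}a_i^s}{\prod_{i\in S,\,j\notin S}(1-a_j/a_i)}.\tag{2}
$$
Here $s_j=j-1$ for $j\le l-n$ and $s_j=s+j-1$ otherwise, and $S$ runs over subsets of $\{1,\dots,l\}$.

To recall the reason, let $s$ be a nonnegative integer. The integrand is then the highest-weight matrix coefficient of the representation of $GL_l$ with weight $(s^n)$. Its average is the character divided by the dimension $W(s)/W(0)$. Weyl's character formula and a Laplace expansion give Eq. (2). Carlson's theorem and analytic continuation extend it to complex $s$.

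We need the case of repeated eigenvalues. Let $e^{x_\alpha}$ be the distinct eigenvalues of our $\mathbf A$, with *levels* $0=x_0<x_1<\cdots$ and multiplicities $\mu_\alpha$. An *occupation vector* $\nu$ has integer entries $0\le\nu_\alpha\le\mu_\alpha$ with sum $n$. Put
$$
X_\nu=\sum_\alpha\nu_\alpha x_\alpha,\qquad e_\nu=\sum_\alpha\nu_\alpha(\mu_\alpha-\nu_\alpha),\qquad D_\nu=K-1-e_\nu=\sum_{\alpha\ne\beta}\nu_\alpha(\mu_\beta-\nu_\beta).
$$
We call $X_\nu$ a *knot* and $D_\nu$ its *order*. There are at least two levels and $0<n<l$, so $1\le D_\nu<K$.

In Eq. (2), take $a_i=e^{x_\alpha+\zeta y_i}$ for the indices $i$ belonging to level $\alpha$, with fixed distinct $y_i$. The sets $S$ having $\nu_\alpha$ elements in each level $\alpha$ contribute
$$
e^{sX_\nu}\,\zeta^{-e_\nu}\sum_S\frac{\exp\big(s\zeta\sum_{i\in S}y_i\big)\,\varphi_S(\zeta)}{\prod'(y_i-y_j)}
$$
to the sum. The primed product runs over pairs $i\in S$, $j\notin S$ in the same level. The function $\varphi_S$ is analytic at $0$ and independent of $s$, and
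$$
\varphi_S(0)=\varphi_\nu:=\prod_{\alpha\ne\beta}(1-e^{x_\beta-x_\alpha})^{-\nu_\alpha(\mu_\beta-\nu_\beta)}.
$$
The left side of Eq. (2) is analytic at $\zeta=0$. Taking constant terms of the Laurent series in $\zeta$ therefore gives
$$
\mathbb E[e^{sI}]=\frac{W(0)}{W(s)}\sum_\nu P_\nu(s)e^{sX_\nu},\tag{3}
$$
where $P_\nu$ is a polynomial of degree at most $e_\nu$.

The coefficient of $s^{e_\nu}$ in $P_\nu$ is $\varphi_\nu$ times the constant term of $\prod_\alpha\Phi_\alpha(\zeta y)$, where
$$
\Phi_\alpha(y)=\sum_{|S|=\nu_\alpha}\frac{\exp\big(\sum_{i\in S}y_i\big)}{\prod_{i\in S,\,j\notin S}(y_i-y_j)}
$$
and all indices belong to level $\alpha$. The product of $\Phi_\alpha$ and the Vandermonde determinant is entire and antisymmetric, so $\Phi_\alpha$ is entire. To find $\Phi_\alpha(0)$, repeat the calculation for the identity matrix, with $(l,n)$ replaced by $(\mu_\alpha,\nu_\alpha)$. Equation (3) then reads $P_\nu=W/W(0)$, whence $\Phi_\alpha(0)=1/h(\nu_\alpha,\mu_\alpha-\nu_\alpha)$.

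The Laplace transform of $F$ is $\mathbb E[e^{-zI}]/z$. By Eq. (3), it is a sum of terms $e^{-zX_\nu}W(0)P_\nu(-z)/(zW(-z))$. The rational factor is asymptotic to $J_\nu z^{-D_\nu-1}$ at infinity, with
$$
J_\nu=\frac{h(n,l-n)}{\prod_\alpha h(\nu_\alpha,\mu_\alpha-\nu_\alpha)}\prod_{\alpha\ne\beta}\big(e^{x_\beta-x_\alpha}-1\big)^{-\nu_\alpha(\mu_\beta-\nu_\beta)}.\tag{4}
$$
Its inverse transform $g_\nu$ belongs to $\mathcal V$, by partial fractions. We obtain, for every allocation,
$$
F(R)=\sum_{\nu:\,X_\nu<R}g_\nu(R-X_\nu),\qquad g_\nu^{(j)}(0)=0\ \ (j<D_\nu),\qquad g_\nu^{(D_\nu)}(0)=J_\nu .\tag{5}
$$
In particular, $F$ is continuous and agrees with an element of $\mathcal V$ between consecutive knots.

### 2.2 Cost of Evaluation

In the *outage problem* we are given $(m,n,l)$, rational powers, a rational rate $R$, and a negative power of two $\varepsilon$. The task is to return $F(R)$ within $\varepsilon$. The symbol $\mathrm{poly}$ denotes a polynomial in $l$, $\log(1/\varepsilon)$ and the bit length of the input.

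For repeated eigenvalues, the ratio of determinants in Eq. (2) becomes $\det[s_j^{\,i}e^{s_jx_\alpha}]$ divided by its nonzero value at $s=0$. The rows are indexed by $(\alpha,i)$ with $0\le i<\mu_\alpha$. The denominator is a rational number of polynomial length. Thus $M(\kappa)$ can be evaluated within $\varepsilon$ in time $\mathrm{poly}$.

The numerator is a polynomial with rational coefficients in $s$ and the quantities $e^{sx_\alpha}$, $\alpha\ge1$. Its degree in $e^{sx_\alpha}$ is at most $\mu_\alpha$. Interpolating it and collecting equal knots yields Eq. (3), and partial fractions yield Eq. (5). The outage problem is therefore solvable in time
$$
\prod_{\alpha\ge1}(\mu_\alpha+1)\cdot\mathrm{poly}\ \le\ 2^m\,\mathrm{poly}.\tag{6}
$$
This is polynomial for equal powers, and for any bounded number of distinct powers.

## 3. Numerical Fourier Inversion

The individual terms of Eq. (3) blow up when two powers approach each other. We therefore estimate $M$ in a different way. Let $q=\min_jq_j$ and $\theta=q/(1+q)$.

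### 3.1 Decay of MGF

Put $p=k_+-k_-$, $a=|m-n|$ and $b=|l-m-n|$, so that $l=2p+a+b$. The matrix $\mathbf H^\dagger\mathbf H$ has $k_+$ nonzero eigenvalues, of which $k_-$ equal $1$. The other $p$ have the joint density [2, Section II]
$$
Z^{-1}\Delta_p^2(\{\lambda\})\prod_{i=1}^p\lambda_i^a(1-\lambda_i)^b\tag{7}
$$
on $[0,1]^p$, where $\Delta_p$ is the Vandermonde determinant and $Z$ is the normalization.

Let $\boldsymbol\Lambda$ be the diagonal matrix of all $k_+$ eigenvalues. By unitary invariance, $I$ is distributed as $\ln\det(\mathbb 1+\mathbf B\boldsymbol\Lambda)$. Here $\mathbf B=\mathbf V^\dagger\mathbf{QV}\succeq q\mathbb 1$, and $\mathbf V$ has orthonormal columns and is independent of $\boldsymbol\Lambda$.

Fix $\mathbf B$. Then $I=\ln\det\mathbf B+\operatorname{tr}\operatorname{Log}(\mathbf B^{-1}+\boldsymbol\Lambda)$ continues analytically to $\operatorname{Re}\lambda_i\ge0$. Suppose also that $\operatorname{Im}\lambda_i\ge0$. For $\mathbf C\succ0$ and $\mathbf Y=\mathbf C+\boldsymbol\Lambda$, the derivative of $\operatorname{Im}\operatorname{tr}\operatorname{Log}\mathbf Y$ with respect to $\mathbf C$ in a direction $\mathbf E\succeq0$ is
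$$
-\operatorname{tr}\big[\mathbf E\,\mathbf Y^{-1}(\operatorname{Im}\boldsymbol\Lambda)(\mathbf Y^{-1})^\dagger\big]\le0 .
$$
Increasing $\mathbf C$ from $\mathbf B^{-1}$ to $q^{-1}\mathbb 1$ thus compares the given allocation with an equal one:
$$
\operatorname{Im}I\ \ge\ \sum_{i=1}^p\arg(1+q\lambda_i).\tag{8}
$$

Let $\kappa>0$. In the integral of $e^{\imath\kappa I}$ against Eq. (7), move each $\lambda_i$ from $[0,1]$ to the other two sides of the equilateral triangle with vertices $0,e^{\imath\pi/3},1$. These sides are $\lambda=\rho e^{\imath\pi/3}$ and $\lambda=1-\rho e^{-\imath\pi/3}$, with $0\le\rho\le1$. On both,
$$
\arg(1+q\lambda)\ge\frac{q\operatorname{Im}\lambda}{|1+q\lambda|}\ge\frac{\sqrt3}{2}\theta\rho .
$$
By Eq. (8), $|e^{\imath\kappa I}|\le\prod_ie^{-y\rho_i}$ with $y=\sqrt3\,\theta\kappa/2$.

Suppose that $j$ variables lie on the right side and $j'=p-j$ on the left. The triangle has diameter $1$. We may therefore bound by $1$ the factors $|1-\lambda|$ on the left, the factors $|\lambda|$ on the right, and the distances between variables on different sides. Extending the $\rho$ integrals to infinity gives
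$$
|M(\kappa)|\le\sum_{j=0}^p\binom pj\frac{Z_{j'}(a)Z_j(b)}{Z}\,y^{-j'(j'+a)-j(j+b)},
$$
where $Z_j(b)=\int_{(0,\infty)^j}\Delta_j^2(\{\rho\})\prod_i\rho_i^be^{-\rho_i}d\rho_i$. With $k=k_-+j$, we have $j'(j'+a)+j(j+b)=d_k$. In Appendix A we prove
$$
\binom pj\frac{Z_{j'}(a)Z_j(b)}{Z}\le\big(\sqrt{2e}\;l\big)^{d_k}.\tag{9}
$$
Since $2\sqrt{2e/3}<3$ and $M(-\kappa)=\overline{M(\kappa)}$, it follows that
$$
|M(\kappa)|\le\sum_{k=k_-}^{k_+}\Big(\frac{3l}{\theta|\kappa|}\Big)^{d_k}\le3\Big(\frac{3l}{\theta|\kappa|}\Big)^{d}\qquad\text{for }|\kappa|\ge 9l/\theta .\tag{10}
$$
The last step holds because the strictly convex integer sequence $d_k$ takes each value at most twice.

We record two consequences. First, $d_k\ge j^2+j'^2$ gives $d\ge p^2/2$. Second, for $d\ge2$, Eq. (10) and $|M|\le1$ give
$$
F'(R)\le\frac1{2\pi}\int_{-\infty}^\infty|M(\kappa)|\,d\kappa\le\frac{4l}{\theta}.\tag{11}
$$

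### 3.2 Step Size and Cut-off Length

The approximation used in [6], with step size $\delta\kappa$ and a cut-off length $L$ that is a multiple of $\delta\kappa$, is
$$
F_L(R)=\frac{\delta\kappa}{2\pi}\sum_{\kappa\in\delta\kappa\,\mathbb Z,\ |\kappa|\le L}\frac{1-e^{-\imath\kappa R}}{\imath\kappa}\,M(\kappa).\tag{12}
$$
The summand at $\kappa=0$ is $R$. If $2\pi/\delta\kappa\ge I_{\max}$, the untruncated sum is the termwise integral of the Fourier series of $F'$ on $[0,2\pi/\delta\kappa]$. It equals $F$ on that interval. For $L\ge9l/\theta$, Eq. (10) then gives
$$
|F(R)-F_L(R)|\le\frac2\pi\sum_{j>L/\delta\kappa}\frac{|M(j\,\delta\kappa)|}{j}\le\frac{6}{\pi d}\Big(\frac{3l}{\theta L}\Big)^d .
$$
Taking $\delta\kappa$ of order $1/(1+I_{\max})$ and using Section 2.2, we arrive at the upper bound.

**Theorem 1.** *Let $1\le m,n<l$, $\mathbf Q\succ0$ and $0<\varepsilon<1$. If $\delta\kappa\le2\pi/I_{\max}$ and $L\ge9l\,\theta^{-1}\varepsilon^{-1/d}$, then $|F-F_L|\le\varepsilon$ on $[0,I_{\max}]$. The outage problem is solvable in time $\theta^{-1}\varepsilon^{-1/d}\,\mathrm{poly}$.*

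## 4. Calculation of Lower Bounds

Throughout this section, we fix integers $1\le m_0,n_0<l_0$ and rationals $0<\underline q<\overline q$. We consider only channels with
$$
(m,n,l)=t\,(m_0,n_0,l_0),\quad t\in\mathbb N,\qquad \underline q\le q_j\le\overline q .\tag{13}
$$
The letter $C$ denotes constants that depend only on these fixed data. Note that $p\ge t$, $d\ge t^2/2$ and $K\le Ct^2$.

### 4.1 Construction of the Allocations

Fix rationals $x_*$ and $0<\omega\le\min(1,x_*/2)$ such that $\underline q<e^x-1<\overline q$ on $[x_*,x_*+\omega]$. Let $N\ge2$ and $t\ge3N$, and let $0<u_1<\dots<u_N$ be integers with sum $u_{\rm tot}$. Define
$$
\eta=\frac{\omega}{3lKu_{\rm tot}},\qquad \ln(1+q_i)=\begin{cases}x_*+\eta u_i,&i\le N,\\ x_*,&N<i\le m.\end{cases}\tag{14}
$$
Every knot has the form $kx_*+\eta\tau$ with integers $k$ and $0\le\tau\le u_{\rm tot}$. Points belonging to different pairs $(k,\tau)$ are at least $\eta$ apart.

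We now fix $k$. Since $p\ge3N$, the interval $[k_-+N,k_+-N]$ contains an integer interval of length $N$ lying within $2N$ of a minimizer in Eq. (1). One of its endpoints satisfies $|m-2k|\ge N$, and we take this endpoint as $k$. Consecutive terms in Eq. (1) differ by at most $l$, so $d_k\le d+2Nl$. Write $R_\tau=kx_*+\eta\tau$.

The occupation vectors whose knots are among the $R_\tau$ correspond one-to-one to the sets $S\subseteq\{1,\dots,N\}$. For $|S|=c$, the vector occupies the levels $x_*+\eta u_i$ with $i\in S$. It also places $k-c$ on the level $x_*$ and $n-k$ on the level $0$. Its knot is $R_{u(S)}$, where $u(S)=\sum_{i\in S}u_i$, and its order is
$$
D(c)=d_k+k(N-c)+c(m-k)-c(N-c)\ \le\ D_*:=d+3Nl .\tag{15}
$$
We write $g_S$ and $J_S$ for the corresponding quantities in Eq. (5). They have three properties.

- **(a)** The order $D(c)$ is strictly monotone on $0\le c\le N$. Indeed, $D(c+1)-D(c)=m-2k-(N-2c-1)$ and $|m-2k|\ge N$.
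- **(b)** We have $|J_S|\ge J_*:=[l(1+\overline q)]^{-K}$. Indeed, the denominator of Eq. (4) has $K-1$ factors, each of modulus at most $l(1+\overline q)$.
- **(c)** The sign of $J_S$ depends only on $c$ and $\sum_{i\in S}i$. Indeed, the negative factors in Eq. (4) are those with $\beta<\alpha$, and their number is
$$
k(l-m-n+k)+c(m-N-k+c)+\sum_{i\in S}i-\frac{c(c+1)}2 .
$$

The jumps can be read from a few values of $F$. In Appendix B we prove that, for $0<\eta\le1/(3lK)$ and $0\le D<K$, there are real weights $\gamma_j$ such that
$$
\mathcal T_Df(R):=\sum_{1\le|j|\le K}\gamma_jf\Big(R+\frac{j\eta}K\Big)=g_+^{(D)}(R)-g_-^{(D)}(R),\qquad \|\gamma\|_1\le4(2K)^K\eta^{-D}.\tag{16}
$$
The identity holds whenever $f=g_-\in\mathcal V$ on $[R-\eta,R]$ and $f=g_+\in\mathcal V$ on $[R,R+\eta]$. For rational $\eta$, the weights can be computed to any prescribed number of bits in polynomial time. Equations (5) and (16) give
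$$
\mathcal T_DF(R_\tau)=\sum_{S:\,u(S)=\tau}g_S^{(D)}(0).\tag{17}
$$

Let $\varepsilon_*$ be the largest power of two not exceeding $2^{-N}J_*\eta^{D_*}/[40(2K)^K]$. For $D\le D_*$ we then have
$$
\|\gamma\|_1\,\varepsilon_*\le2^{-N}J_*/10 .\tag{18}
$$
Since $K/d\le C$ and $1\le D_*/d\le1+CN/t$, we also have
$$
u_{\rm tot}\ \le\ \varepsilon_*^{-1/d}\ \le\ t^C\,u_{\rm tot}^{\,1+CN/t}.\tag{19}
$$

The powers in Eq. (14) are irrational, but they can be rounded. A change of at most $\xi$ in every $\ln(1+q_i)$ keeps $\mathbf A$ between $e^{-\xi}\mathbf A$ and $e^{\xi}\mathbf A$, and so changes $I$ by at most $n\xi$. By Eq. (11), there are rational powers in $[\underline q,\overline q]$, of length polynomial in $t$ and $\log u_{\rm tot}$, that change $F$ by at most $\varepsilon_*$. In view of Eq. (18), *$2K$ instances of the outage problem with accuracy $\varepsilon_*$ determine the value (17) within $J_*/4$.* The additional work is polynomial in $t$ and $\log u_{\rm tot}$.

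### 4.2 Size of Approximations

An exponential polynomial $\sum_j\pi_j(R)e^{z_jR}$, with complex polynomials $\pi_j$ and complex $z_j$, has *size* $\sum_j(1+\deg\pi_j)$. The zero function has size $1$. A *piecewise formula* consists of a partition of $[0,I_{\max}]$ into intervals and an exponential polynomial on each. Its size is the sum of their sizes. All its parameters may depend arbitrarily on $\mathbf Q$.

This class contains Eq. (5), Eq. (12), splines and look-up tables. It also contains every quadrature of an inversion integral whose nodes and weights do not depend on $R$. For equal powers, Eq. (5) is an exact formula of size at most $(p+1)K$.

Take $u_i=2^{i-1}$ in Eq. (14). Each $R_\tau$ with $0\le\tau<2^N$ is then the knot of exactly one set $S$. Its cardinality is the number $c(\tau)$ of ones in the binary expansion of $\tau$. By (a), the order is strictly monotone in $c(\tau)$. We may assume that it increases, since otherwise we can number the knots backwards, by $2^N-1-\tau$.

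Let $G$ be a piecewise formula with $|F-G|\le\varepsilon_*$. Suppose that a piece of size $r$ contains at least $12r$ of these knots. Choose $j$ with $4r\le2^j<8r$. There is a positive multiple $\tau$ of $2^j$ such that the knots numbered $\tau-2r,\dots,\tau+2r$ all lie in the piece. For $0<i<2r\le 2^{j-1}$,
$$
c(\tau+i)=c(\tau)+c(i),\qquad c(\tau-i)=c(\tau-2^j)+c(2^j-i)\ge\big(c(\tau)-1\big)+2 .
$$
Hence the order $D$ of $R_\tau$ is strictly smaller than the orders of $R_{\tau\pm i}$. By Eqs. (5) and (17),
$$
\big[\mathcal T_DF(R_{\tau+i-i'})\big]_{i,i'=1}^{2r}=J\,\mathbb 1_{2r},\qquad |J|\ge J_* .
$$

The corresponding matrix for $G$ uses only values inside the piece. Its rank is at most $r$, because the translates of an exponential polynomial of size $r$ span at most $r$ dimensions. Its Frobenius distance from $J\mathbb 1_{2r}$ is therefore at least $J_*\sqrt r$.

On the other hand, the entries of the two matrices differ by at most $\|\gamma\|_1\varepsilon_*$. By Eq. (18) and $r\le2^N$, the distance is at most $2r\,2^{-N}J_*/10\le J_*/5$. This is a contradiction. Every piece of size $r$ thus contains fewer than $12r$ of the $2^N$ knots.

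For $N=\lfloor\sqrt t\rfloor$, Eq. (19) gives $\varepsilon_*^{-1/d}=2^{(1+o(1))N}$, and Theorem 1 supplies a formula of size at most $t^C\varepsilon_*^{-1/d}$. We have proved the following.

**Theorem 2.** *In the setting (13), let $2\le N\le t/3$ and take the allocation (14) with $u_i=2^{i-1}$. Every piecewise formula that approximates $F$ uniformly within $\varepsilon_*$ has size greater than $2^N/12$. For $N=\lfloor\sqrt t\rfloor$ and $t\to\infty$, the least possible size is $\varepsilon_*^{-(1+o(1))/d}$, and the Fourier sum (12) attains this order.*

### 4.3 Hardness of Evaluation

Given positive integers $w_1,\dots,w_{N'}$ and $T$ in binary, counting the sets $E$ with $\sum_{i\in E}w_i=T$ is a standard #P-complete problem. To count with Eq. (17), we need all the relevant jumps to be almost equal. We arrange this by using close pairs of levels.

Set $N=2N'$, $t=3N$, and
$$
v_i=(N'+1)w_i+1,\qquad V=\sum_iv_i,\qquad B=2^{N'+6}KV,
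$$
$$
u_{2i-1}=3^iB,\qquad u_{2i}=3^iB+v_i .
$$
For $0\le c\le N'$, put $\sigma=(N'+1)T+c$ and $\tau=B\sum_i3^i+\sigma$. The equation $\sum_{i\in E}v_i=\sigma$ says precisely that $E$ is a solution with $c$ elements. We may assume $\sigma\le V$, since otherwise there is no such solution.

Because $V<B$ and ternary expansions are unique, a set with $u(S)=\tau$ contains exactly one member of each pair $\{2i-1,2i\}$. Let $S(E)$ be the set that takes the upper member for $i\in E$ and the lower member otherwise. Then $u(S(E))=\tau$ exactly when $E$ is a solution with $c$ elements. All these sets have the same order $D(N')$.

We compare Eq. (4) for $S(E)$ and $S(\emptyset)$ factor by factor, exchanging the two levels of each pair $i\in E$. The factors $h$ agree. The remaining factors, fewer than $K$ in number, have the form $e^z-1$.

- Inside a pair $i\in E$, the argument $\eta v_i$ becomes $-\eta v_i$. The factor changes sign, and the logarithm of its modulus changes by $\eta v_i\le V/B$. The factors inside the other pairs are unchanged.
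- Every other argument moves by at most $2\eta V$, keeps its sign, and has modulus at least $\eta B$ before and after the move. We have $|\frac{d}{dz}\ln|e^z-1||\le1+1/|z|$ and $\eta B\le1$. The logarithm of the modulus therefore changes by at most $4V/B$.

It follows that
$$
J_{S(E)}=(-1)^{|E|}J_{S(\emptyset)}\,e^{\xi_E},\qquad|\xi_E|\le4KV/B=2^{-N'-4}.
$$
By Eq. (17), the number $(-1)^c\,\mathcal T_{D(N')}F(R_\tau)/J_{S(\emptyset)}$ is within $1/8$ of the number of solutions with $c$ elements. Its denominator is the explicit product (4). By (b), computing its numerator from the outage problem adds an error of at most $1/4$. Rounding to the nearest integer and summing over $c$ gives the count.

**Theorem 3.** *The outage problem restricted to the channels (13) is #P-hard under polynomial-time Turing reductions.*

### 4.4 Running Time

The exponential time hypothesis (ETH) asserts that, for some $\beta>0$, 3-SAT on $v$ variables cannot be solved in time $O(2^{\beta v})$. SETH asserts that, for every $\beta>0$, there is a clause width for which satisfiability cannot be solved in time $O(2^{(1-\beta)v})$. We use the following theorem of Abboud *et al.* [12]:

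> Under SETH, for every $\delta'>0$ there is $\beta'>0$ such that Subset Sum with $N$ items and target $T$ cannot be decided in time $O(T^{1-\delta'}2^{\beta'N})$.

The pairs of Section 4.3 make the integers exponentially larger, which would destroy the exponent. For a decision problem, however, it is enough to prevent cancellation in Eq. (17). Given $1\le w_1\le\dots\le w_N\le T$ with $N\ge2$, and any $t\ge3N$, take
$$
u_i=(N+1)(N^2w_i+i)+1 .
$$
These integers increase strictly, and $u_{\rm tot}\le t^4T$. Since $|S|<N+1$ and $\sum_{i\in S}i<N^2$, the number $u(S)$ determines $|S|$, $\sum_{i\in S}i$ and $\sum_{i\in S}w_i$.

For each $0\le c\le N$ and $0\le\sigma<N^2$, put $\tau=(N+1)(N^2T+\sigma)+c$, discarding values above $u_{\rm tot}$. Consider $\mathcal T_{D(c)}F(R_\tau)$. If the instance has no solution, all these values vanish. If it has one, then for some $(c,\sigma)$ the sum (17) is nonempty. Its terms are jumps $J_S$ of the same sign, by (c), so its modulus is at least $J_*$, by (b).

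Subset Sum is thus decided by polynomially many instances of the outage problem. By Eq. (19), their accuracy satisfies
$$
\varepsilon_*^{-1/d}\le t^C\,T^{\,1+CN/t}.\tag{20}
$$
Their length, the number of bits $\log_2(1/\varepsilon_*)$ and all additional work are polynomial in $t$ and $\log T$. The parameter $t$ is still free, and we choose it in two ways.

First, fix $0<\delta<1$ and take $t=C_\delta N$, with an integer $C_\delta\ge\max(3,C/\delta)$. An algorithm running in time $\varepsilon^{-(1-\delta)/d}\,2^{\beta l}\,\mathrm{poly}$ would decide Subset Sum in time
$$
T^{1-\delta^2}\,2^{\beta l_0C_\delta N}\,(N+\log T)^{O(1)} .
$$
For small enough $\beta$, this contradicts the quoted theorem with $\delta'=\delta^2/2$.

Second, suppose that a polynomial-time algorithm solves all instances with $\log_2(1/\varepsilon)\le f(l)\,d\log_2l$, where $f(l)\to\infty$. Fix $\beta>0$ and take $t=\max(3N,\lceil T^\beta\rceil,t_0)$. Equation (20) bounds $\log_2(1/\varepsilon_*)$ by $C_\beta\,d\log_2l$, so the algorithm applies once $t_0=t_0(\beta)$ is large. It decides Subset Sum in time $(t+\log T)^{O(1)}$, with an exponent independent of $\beta$.

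The textbook reduction from 3-SAT has $N+\log T$ linear in the number of variables and clauses. As $\beta$ is arbitrary, 3-SAT could then be solved in time subexponential in that number. By the sparsification lemma [13], this contradicts ETH. The two choices of $t$ give our last result.

**Theorem 4.** *Consider the outage problem restricted to the channels (13).*

1. *Under SETH, for every $0<\delta<1$ there is $\beta>0$ such that no algorithm runs in time $\varepsilon^{-(1-\delta)/d}\,2^{\beta l}\,\mathrm{poly}$.*
2. *Under ETH, no polynomial-time algorithm solves all instances with $\log_2(1/\varepsilon)\le f(l)\,d\log_2l$, for any $f(l)\to\infty$.*

If the hypotheses are assumed for randomized algorithms, the theorem also covers bounded-error randomized methods. One repeats each query and takes the median.

## 5. Results and Discussion

We first return to the experiments in [6], where the output was found to be insensitive to the step size. Section 3.2 explains this observation. For the two channels tested there, the relevant quantities are as follows.

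| $(m,n,l)$ | Powers | $I_{\max}$ | $2\pi/I_{\max}$ | $d$ |
|---|---|---|---|---|
| $(3,6,12)$ | $8.80,\ 0.11,\ 0.09$ | $2.47$ | $2.54$ | $14$ |
| $(4,3,12)$ | $11,\ 5,\ 1.5,\ 0.5$ | $5.19$ | $1.21$ | $12$ |

The step sizes used were $0.05$, $0.5$ and $1$. All of them are below $2\pi/I_{\max}$, so they cause no discretization error on $[0,I_{\max}]$. The truncation errors of the CDF are $O(L^{-14})$ and $O(L^{-12})$, respectively. The cut-off in Theorem 1 is a worst-case guarantee, and is much larger than the values used in those experiments.

Next, consider a fiber in which half of the modes are addressed, $m=n=l/2$, with powers in a fixed interval. Fourier inversion takes time $\varepsilon^{-2/m^2}\mathrm{poly}$. Under SETH, the constant $2$ cannot be lowered, even if a factor $2^{o(l)}$ is allowed. The inversion delivers $O(m^2\log m)$ bits in polynomial time, and under ETH no method delivers more in order of magnitude. Theorem 4 also shows that, under SETH, the factor $2^m$ in Eq. (6) cannot be reduced to $2^{o(m)}$.

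The difficulty comes from the unequal allocation. With equal powers, the CDF has at most $p+1$ knots and is computable in polynomial time. Arbitrarily small differences between the powers can split a knot into exponentially many, located at subset sums. The MGF remains a determinant of size $l$ throughout.

The lower bounds have two limitations. They are worst-case statements at very high accuracy, and do not exclude faster methods at the accuracies used in link design. They are also asymptotic in the dimensions. For fixed $(m,n,l)$, the exact formula eventually outperforms Fourier inversion as $\varepsilon\to0$.

## 6. Conclusion

We have given a finite formula for the outage probability of the Jacobi MIMO channel with arbitrary powers, and an explicit error bound for the Fourier inversion used by Laha and Kumar. For powers bounded away from zero, the inversion costs $\varepsilon^{-1/d}$ up to polynomial factors. For proportionally growing dimensions, this exponent is asymptotically optimal among piecewise exponential-polynomial formulas, and under SETH among all algorithms. In the same setting, evaluation to a prescribed number of bits is #P-hard.

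## Appendix A: Proof of Equation (9)

The Selberg and Laguerre integrals [14] are
$$
Z=p!\prod_{i=0}^{p-1}\frac{i!\,(a+i)!\,(b+i)!}{(l-p+i)!},\qquad Z_j(b)=j!\prod_{i=0}^{j-1}i!\,(b+i)! .
$$
The left side of Eq. (9) therefore equals
$$
\frac1{h(j,j')}\cdot\frac{\prod_{i=0}^{p-1}(l-p+i)!}{\prod_{i=j'}^{p-1}(a+i)!\ \prod_{i=j}^{p-1}(b+i)!}.
$$
The second fraction has $p$ factorials above and $p$ below. The upper arguments lie in $[l-p,l]$, and the lower ones are at most $l-p$. The two sums of arguments differ by $d_k+jj'$. Pairing the factorials bounds this fraction by $l^{d_k+jj'}$.

For $j,j'\ge1$, concavity of the logarithm gives
$$
\ln\frac{i+i'-1}{p}\ge\frac jp\ln\frac{i-1/2}{j}+\frac{j'}p\ln\frac{i'-1/2}{j'} .
$$
Average over $1\le i\le j$ and $1\le i'\le j'$. The midpoint averages of the logarithm are at least $\int_0^1\ln x\,dx=-1$. Hence $h(j,j')\ge(p/e)^{jj'}$, which also holds when $jj'=0$. Using $l=2p+a+b$, we find
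$$
\frac{l^{jj'}}{h(j,j')}\le(2e)^{jj'}\Big(1+\frac{a+b}{2p}\Big)^{jj'}\le(2e)^{(j^2+j'^2)/2}\,e^{(aj'+bj)/2}\le(2e)^{d_k/2}.
$$
Multiplying by $l^{d_k}$ gives Eq. (9).

## Appendix B: Proof of Equation (16)

Let $g\in\mathcal V$ satisfy $|g(j\eta/K)|\le1$ for $j=1,\dots,K$. Put $Y_i=\eta^i\max_{[0,\eta]}|g^{(i)}|$ and $Y=\max_{i<K}Y_i$.

For $i<K$, the mean value theorem for $i$-th differences gives a point of $[0,\eta]$ at which $\eta^i|g^{(i)}|\le(2K)^i$. Thus $Y_i\le(2K)^i+Y_{i+1}$, and summing gives $Y\le(2K)^K+Y_K$.

The characteristic roots have modulus at most $l$, so the differential equation gives
$$
Y_K\le\sum_{i<K}\binom Ki(l\eta)^{K-i}Y_i\le(e^{1/3}-1)Y\le Y/2 .
$$
Therefore $Y\le2(2K)^K$.

By homogeneity, sampling at the $K$ points is injective on $\mathcal V$, and hence bijective onto $\mathbb R^K$. It follows that $g^{(D)}(0)$ is a linear combination of the samples, with weights of total modulus at most $2(2K)^K\eta^{-D}$. The same argument applies on $[-\eta,0]$. Subtracting the two combinations and translating by $R$ gives Eq. (16).

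To compute the weights, use the basis of $\mathcal V$ with $g_i^{(i')}(0)=\delta_{ii'}$. Its values at the sampling points can be computed in polynomial time from partial fractions with integer poles. By the estimate above, the inverse of the sampling matrix has norm at most $2(2K)^K\eta^{-K}$. Solving this linear system therefore requires only polynomially many bits.
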